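# An Outlier-Robust Perturbation Bound for Subspace Estimation from Canonical Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate an $r$-dimensional subspace of $\mathbb R^d$ from noisy projections onto sets of $r+1$ coordinates, some of which are arbitrarily wrong. Our first bound holds for every sampling pattern, provided the number of wrong projections through each coordinate is below half of a computable spectral gap. It is worst-case optimal up to a constant, and without outliers it improves the bound of Srivastava and Pimentel-Alarcón by a factor of at least $\sqrt{2r}$. Our second bound passes this spectral limit, given order $d\log d$ random projections of a random subspace with comparable row norms. If $d$ exceeds a fixed power of $r+1$ and the noise-to-signal ratio is at most $c/r^2$, a polynomial-time algorithm tolerates a fraction of outliers at each coordinate that is independent of both $r$ and $d$. Its error bound involves neither $d$ nor the gap.

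## I. Introduction

We study how accurately a subspace can be estimated from canonical projections that contain both noise and gross errors. Let $\mathbb U\subset\mathbb R^d$ have dimension $r$, and let $\omega_1,\dots,\omega_N\subset\{1,\dots,d\}$, with repetitions allowed. Let $U_i$ be a basis of the projection of $\mathbb U$ onto the coordinates $\omega_i$. We observe matrices $V_1,\dots,V_N$, each meant to approximate the corresponding $U_i$. Error is measured by the chordal distance $d_G(\mathbb U,\hat{\mathbb U})=\|P_{\mathbb U}-P_{\hat{\mathbb U}}\|_F/\sqrt2$, where $P_{\mathbb S}$ is the orthogonal projector onto $\mathbb S$.

We work under three conditions.

> **A1.** Each $\omega_i$ has $k=r+1$ elements, and the projection of $\mathbb U$ onto it has dimension $r$.
>
> **A2.** The indices split into unknown sets $\mathcal I$ (inliers) and $\mathcal O$ (outliers). For $i\in\mathcal I$, $V_i=U_i+Z_i$ with $\|Z_i\|\le\epsilon$ and $\sigma_{\min}(V_i)\ge\delta>0$. For $i\in\mathcal O$, $V_i$ is an arbitrary $k\times r$ matrix.
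>
> **A3.** Each coordinate belongs to $\omega_i$ for at most $t$ indices $i\in\mathcal O$.

The noise and the outliers may be chosen with full knowledge of $\mathbb U$ and the pattern.

Let $b_i\in\mathbb R^d$ be a unit normal to the columns of $V_i$, padded with zeros, and let $B=[b_1,\dots,b_N]$. Write $\sigma(B)^2$ for the $(r+1)$-th smallest eigenvalue of $BB^T$. When $N=d-r$, $\sigma(B)$ is the smallest singular value of $B$. For a minimal identifying pattern in the sense of [2], which has $N=d-r$, and with no outliers, Srivastava and Pimentel-Alarcón [1] proved
$$d_G(\mathbb U,\ker B^T)\le\frac{\epsilon\sqrt{2r(d-r)}}{\delta\,\sigma(B)}.\tag{1}$$

**Example 1.** One outlier defeats this estimator. Observe $\mathbb U=\operatorname{span}(1,1,1)$ on $\{1,2\}$ and $\{2,3\}$, and replace the second observation by $(1,x)$. Then $\ker B^T=\operatorname{span}(1,1,x)$. The error tends to $\sqrt{2/3}$ as $x\to\infty$, although $\sigma(B)>1/2$ throughout.

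**In this paper** we give two estimators that withstand outliers. The first solves the following semidefinite program in symmetric $d\times d$ matrices:
$$\begin{aligned}\text{minimize}\quad&\sum_{i=1}^N b_i^T(Q-Q_i)b_i\\ \text{subject to}\quad&0\preceq Q_i\preceq Q\preceq I,\qquad\operatorname{tr}Q=r,\qquad\sum_{i:\,j\in\omega_i}Q_i\preceq tQ\quad(1\le j\le d).\end{aligned}\tag{2}$$
Here $Q$ stands for $P_{\mathbb U}$, and setting $Q_i=Q$ discards projection $i$. Let $\hat{\mathbb U}$ be spanned by $r$ leading eigenvectors of an optimal $Q$. Let $\Delta$ be the largest number of projections through one coordinate.

> **Theorem 1.** Assume A1–A3 and $\sigma(B)^2>2t$. Then
> $$d_G(\mathbb U,\hat{\mathbb U})\le\frac{4\,\epsilon\sqrt{\min\{N,\,r\Delta\}}}{\delta\sqrt{\sigma(B)^2-2t}}.\tag{3}$$
> If $t=0$, the factor $4$ can be replaced by $1$.

In the setting of [1], $\hat{\mathbb U}=\ker B^T$, and Theorem 1 improves (1) by a factor of at least $\sqrt{2r}$. Section V shows that the coefficient $2$ in the hypothesis is best possible, and that no estimator beats (3) by more than a constant in the worst case.

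Theorem 1 nevertheless allows few outliers when $r$ is large. Since $\operatorname{tr}BB^T=N$, we have $\sigma(B)^2\le N/(d-r)$, while an average coordinate lies in $kN/d$ projections. For $d\gg r$, the permitted fraction is therefore at most about $1/(2(r+1))$. Our main result removes this dependence on $r$ for random instances. It also removes $\sigma(B)$ and $d$ from the bound.

> **Theorem 2.** There are absolute constants $\eta,c,C>0$ with the following property. Let $r\ge1$, $d\ge(r+1)^C$ and $N\ge Cd\log d$. Let the rows of $U\in\mathbb R^{d\times r}$ be uniform unit vectors and let $\omega_1,\dots,\omega_N$ be uniform $(r+1)$-subsets, all independent. With probability at least $0.99$, the following holds simultaneously for all $\mathbb U=\operatorname{span}(DU)$ with $D$ diagonal and $I\preceq D\preceq2I$, and for all data satisfying A2.
>
> Suppose that $\epsilon/\delta\le c/r^2$, and that at most a fraction $\eta$ of the projections through each coordinate are outliers. Then, for any $\xi\in(0,1)$, Algorithm 1 returns in time polynomial in $d$, $N$ and $\log(1/\xi)$ a subspace $\hat{\mathbb U}$ with
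> $$d_G(\mathbb U,\hat{\mathbb U})\le C\,r\,\frac{\epsilon}{\delta}+\xi.$$

Algorithm 1 is given in Section III. The number of projections required is within a logarithmic factor of the minimum $d-r$. Through $D$, the theorem covers the Gaussian bases used in the experiments of [1] whenever their row norms are within a factor $2$ of each other. This has high probability once $r$ is a large multiple of $\log d$.

## II. Motivation

Reconstruction from canonical projections underlies identifiability results in matrix completion and an algorithm for robust PCA [1], [4]. In these uses the projections are computed from small blocks of data, and one gross error can ruin a block. The bound (1) requires every block to be accurate. So does the recent bound of Sofi, Vermeylen and De Lathauwer [3] for more general overlapping blocks. The authors of [1] also ask for bounds that avoid $\sigma(B)$ and behave well as $d-r$ grows. Theorem 2 gives one for random patterns with logarithmic redundancy.

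Our problem can be viewed as robust recovery of $\mathbb U^\perp$ from the points $b_i$ [5]–[7]. Because $\mathbb U^\perp$ has small codimension, the threshold of Hardt and Moitra [5] corresponds to an outlier fraction of only $r/d$. We use the sparsity of the $b_i$ to do better. Local budgets like A3 were used for pairwise measurements by Hand, Lee and Voroninski [8] and by Maunu and Lerman [9].

Several of our ingredients are borrowed. Program (2) combines least trimmed squares [10], a standard relaxation of projectors as in [6], and lifted inlier indicators as in [11], [12]. Alternating between fitting and trimming, under a condition like P2 below, follows Bhatia, Jain and Kar [13]. Capping the second moment of the retained vectors is a form of covariate filtering [14], and increasing the rank in stages appears in [15]. What we add are the bounds themselves, the mechanism P3 by which recovered directions expose the next one, and the estimates on the dependent normal vectors in Section IV.

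## III. Proof

We first control the inliers (Lemma 1). Next we show that (2) cannot discard too much, and that rounding costs little (Lemmas 2 and 3). This gives Theorem 1. Lemma 4 then reduces Theorem 2 to three properties of the noiseless instance.

Write $P=P_{\mathbb U}$, $P^\perp=I-P$ and $\langle X,Y\rangle=\operatorname{tr}X^TY$. For subspaces of equal dimension, $d_G(\mathbb S,\mathbb S')^2=\langle P_{\mathbb S}^\perp,P_{\mathbb S'}\rangle$. Let $I_i$ be the coordinate projector onto $\omega_i$. Let $a_i$ be the padded unit normal of $U_i$, and let $A=[a_1,\dots,a_N]$. Put
$$\rho=\epsilon/\delta,\qquad\mathcal E=\rho\sqrt{\min\{N,r\Delta\}},\qquad G=\sum_{i\in\mathcal I}b_ib_i^T.$$

**Lemma 1.** We have $\langle G,P\rangle\le\mathcal E^2$. Also, $\|\sum_{i\in\mathcal I}w_i(b_ib_i^T-a_ia_i^T)\|\le\rho\Delta$ for all $w\in[0,1]^N$.

*Proof.* For $i\in\mathcal I$, let $\theta_i$ be the angle between the lines through $a_i$ and $b_i$. In $\mathbb R^{\omega_i}$, the component of $a_i$ in the span of $V_i$ has length $\sin\theta_i$. Hence
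$$\delta\sin\theta_i\le\|V_i^Ta_i\|=\|Z_i^Ta_i\|\le\epsilon.$$
Thus $\pm(b_ib_i^T-a_ia_i^T)\preceq\rho I_i$, and the second claim follows from $\sum_iI_i\preceq\Delta I$. Since $Pb_i=PI_i(b_i-(a_i^Tb_i)a_i)$, we also have $\|Pb_i\|^2\le\rho^2\min\{1,\langle I_i,P\rangle\}$. Summing gives the first claim. ∎

### A. Arbitrary patterns

For a feasible point of (2), define a seminorm on $d\times d$ matrices by
$$|Y|^2=\sum_{i\in\mathcal I}b_i^TY(Q-Q_i)Y^Tb_i.$$

**Lemma 2.** $\langle G-tI,\,YQY^T\rangle\le|Y|^2\le\langle G,YY^T\rangle$.

*Proof.* The upper bound holds because $Q-Q_i\preceq I$. For the lower bound, $b_ib_i^T\preceq I_i$ gives
$$\sum_{i\in\mathcal I}b_i^TYQ_iY^Tb_i\le\sum_{j=1}^d\Big(Y\sum_{i:\,j\in\omega_i}Q_i\;Y^T\Big)_{jj}\le t\operatorname{tr}(YQY^T).\qquad∎$$

**Lemma 3.** For every $r$-dimensional $\mathbb S$, $d_G(\mathbb S,\hat{\mathbb U})^2\le2\langle P_{\mathbb S}^\perp,Q\rangle$.

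*Proof.* Let $q$ be the $r$-th largest eigenvalue of $Q$. Then $Q\succeq qP_{\hat{\mathbb U}}$ and $I-Q\succeq(1-q)P_{\hat{\mathbb U}}^\perp$. As $\operatorname{tr}Q=r$, we have $\langle P_{\mathbb S}^\perp,Q\rangle=\langle P_{\mathbb S},I-Q\rangle$. This number is therefore at least $\max\{q,1-q\}\,d_G(\mathbb S,\hat{\mathbb U})^2$. ∎

*Proof of Theorem 1.* Write $\sigma=\sigma(B)$, and let $\mathbb S$ be spanned by $r$ bottom eigenvectors of $G$. By A3, $BB^T\preceq G+tI$, so Weyl's inequality gives $G\succeq(\sigma^2-t)P_{\mathbb S}^\perp$. By Lemma 1,
$$d_G(\mathbb U,\mathbb S)\le\mathcal E/\sqrt{\sigma^2-t},\qquad\langle G,P_{\mathbb S}\rangle\le\langle G,P\rangle\le\mathcal E^2.\tag{4}$$

The point $Q=P$, with $Q_i=P$ on $\mathcal O$ and $Q_i=0$ on $\mathcal I$, is feasible and has value at most $\mathcal E^2$. So at the optimum $|I|\le\mathcal E$. Lemma 2 and (4) give $|P_{\mathbb S}|\le\mathcal E$, and then
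$$(\sigma^2-2t)\langle P_{\mathbb S}^\perp,Q\rangle\le|I-P_{\mathbb S}|^2\le4\mathcal E^2.$$
Lemma 3, (4) and the triangle inequality give (3), since $1+2\sqrt2<4$.

If $t=0$, every $Q_i$ vanishes and $Q$ minimizes $\langle G,Q\rangle$. Such a $Q$ is the identity on the eigenspaces of $G$ below its $r$-th smallest eigenvalue, and zero on those above it. We may therefore take $\mathbb S=\hat{\mathbb U}$ in (4). ∎

### B. Beyond the spectral limit

Let $z_i$ be the extent to which projection $i$ is discarded. For parameters $\nu>0$ and $K\ge1$, put
$$\mathcal Z=\Big\{z\in[0,1]^N:\sum_iz_iI_i\preceq tI\Big\},\qquad L_z=\frac1\nu\sum_i(1-z_i)b_ib_i^T,$$
and $\mathcal Z'=\{z\in\mathcal Z:L_z\preceq2KI\}$.

> **Algorithm 1** (with accuracy $\zeta\in(0,1)$). Start from any $z\in\mathcal Z'$. For $s=1,\dots,r$, repeat the following round $\lceil256K^2\log(1/\zeta)\rceil$ times.
> 1. Let $X\in\mathbb R^{d\times s}$ consist of $s$ orthonormal bottom eigenvectors of $L_z$.
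> 2. Replace $z$ by a point that minimizes $\operatorname{tr}(X^TL_zX)$ over $\mathcal Z'$ to within $\zeta$.
>
> Return the span $\hat{\mathbb U}$ of $r$ bottom eigenvectors of the final $L_z$.

For $\Theta\ge1$ and a subspace $\mathbb S\subset\mathbb U$, let $\phi_i(\mathbb S)=\lambda_{\max}(I_i(P-\Theta P_{\mathbb S})I_i)$. This is nonnegative, because the matrix annihilates $a_i$. We use three properties.

> **P1.** $K^{-1}\nu P^\perp\preceq AA^T\preceq K\nu I$.
>
> **P2.** $\sum_iz_ia_ia_i^T\preceq\gamma\nu I$ for all $z\in\mathcal Z$.
>
> **P3.** $\sum_iz_i\phi_i(\mathbb S)\le\gamma\nu\,(r-\dim\mathbb S)$ for all $z\in\mathcal Z$ and all proper subspaces $\mathbb S\subset\mathbb U$.

In words, P3 says that outliers which are nearly orthogonal to the part of $\mathbb U$ already found cannot hide all the remaining directions.

**Lemma 4.** For each $K\ge1$ there are $\gamma>0$ and $C_K$, depending only on $K$, such that the following holds. Assume A1–A3, P1–P3, $\rho\Delta\le\gamma\nu$, and $e:=\mathcal E^2/\nu+\zeta\le\gamma/\Theta$. Then Algorithm 1 gives $d_G(\mathbb U,\hat{\mathbb U})^2\le C_Ke$.

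*Proof.* Set $\theta=1/(64K^2)$, $\Phi_*=1/(64K)$ and $e_1=81e/\theta$. Take $\gamma$ small enough that
$$\gamma\le K\theta^2,\qquad\gamma+70K^2\cdot81\gamma/\theta\le\Phi_*.\tag{5}$$
In particular, $e\le e_1\le\Phi_*$. Write $\|Y\|_M=\|M^{1/2}Y\|_F$, and let $\Phi_s(z)$ be the sum of the $s$ smallest eigenvalues of $L_z$.

Split $L_z=J_z+W_z$ into its inlier and outlier terms, and let $R_z=G/\nu-J_z$ be the discarded inlier part. By A3, $\mathbf 1_{\mathcal O}\in\mathcal Z$. Lemma 1, P1 and P2 give
$$R_z\preceq2\gamma I,\qquad J_z\succeq K^{-1}P^\perp-3\gamma I,\qquad G/\nu\preceq(K+\gamma)I.$$
Hence $\mathbf 1_{\mathcal O}\in\mathcal Z'$.

Suppose $X$ has orthonormal columns, and put $H=P^\perp X$. Lemma 1 gives $\|PX\|_{G/\nu}^2\le\mathcal E^2/\nu$. Since $3\gamma\le1/(2K)$, it follows that
$$\|H\|_F\le\sqrt{2K}\,\|H\|_{J_z}\le\sqrt{2K}\,(\|X\|_{L_z}+\sqrt e).\tag{6}$$

*One round.* Suppose $\Phi:=\Phi_s(z)\le\Phi_*$, and let the round produce $X$ and $z'$. Comparing $z'$ with $z$ gives $\|X\|_{J_{z'}}^2\le\Phi+\zeta$. Comparing it with $\mathbf 1_{\mathcal O}$ gives $\|X\|_{W_{z'}}^2\le\|X\|_{R_{z'}}^2+\zeta$, so
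$$\|X\|_{W_{z'}}\le\sqrt{2\gamma}\,\|H\|_F+2\sqrt e.$$

Consider $X'=X-\theta H=(1-\theta)X+\theta PX$. By convexity, $\|X'\|_{J_{z'}}^2\le(1-\theta)\Phi+e$. Using $W_{z'}\preceq2KI$, (5) and (6),
$$\|X'\|_{W_{z'}}\le2\theta\sqrt{2K}\,\|H\|_F+2\sqrt e\le4K\theta\sqrt\Phi+3\sqrt e.$$
The square of the right side is at most $\theta\Phi/2+18e$.

By (6), $\|H\|_F^2\le1/8$, so $X'^TX'=I-(2\theta-\theta^2)H^TH\succeq(1-\theta/4)I$. Orthonormalizing $X'$ gives
$$\Phi_s(z')\le\frac{(1-\theta/2)\Phi+19e}{1-\theta/4}\le(1-\theta/4)\Phi+20e.$$
The right side is again at most $\Phi_*$. So a stage that starts with $\Phi_s\le\Phi_*$ ends with $\Phi_s\le\zeta+80e/\theta\le e_1$.

*Passing to the next stage.* Suppose $\Phi_s(z)\le e_1$ with $0\le s<r$, which is trivially true for $s=0$. Let $X$ consist of $s$ bottom eigenvectors of $L_z$. By (6), $\|H\|_F^2\le8Ke_1\le1/8$. Thus $\mathbb S=\operatorname{span}(PX)$ has dimension $s$, and
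$$\langle L_z,P_{\mathbb S}\rangle\le2\|X-H\|_{L_z}^2\le4(e_1+16K^2e_1)\le68K^2e_1.$$
Applying P3 to $\mathbf 1_{\mathcal O}$ gives
$$\langle L_z,P\rangle\le e+\langle W_z,P\rangle\le e+\gamma(r-s)+68K^2\Theta e_1.$$
The $(s+1)$-th smallest eigenvalue of $L_z$ is at most $\Phi_r(z)/(r-s)\le\langle L_z,P\rangle/(r-s)$. By (5),
$$\Phi_{s+1}(z)\le\gamma+70K^2\Theta e_1\le\Phi_*.$$

By induction the final $z$ has $\Phi_r(z)\le e_1$, and (6) gives $d_G(\mathbb U,\hat{\mathbb U})^2\le8Ke_1$. ∎

## IV. Subspace Orientation and Sampling

We now verify P1–P3 in the model of Theorem 2, where A1 holds almost surely. Until the final proof, take $D=I$. Set
$$\nu=N/d,\qquad t=2\eta k\nu.$$
Taking traces shows that $\sum_iz_i\le2\eta N$ for $z\in\mathcal Z$. Call an event *likely* if it fails with probability at most $10^{-3}$ once the constant $C$ in Theorem 2 is large enough. Constants in $O(\cdot)$ are absolute.

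We use three standard tools.

- **T1** [16]. Average a symmetric function bounded by $R$ in absolute value over all $m$-subsets of $n$ i.i.d. variables. The result deviates from its mean by more than $x$ with probability at most $2\exp(-\lfloor n/m\rfloor x^2/(2R^2))$.
- **T2** [17]. Consider a sum of independent positive semidefinite matrices of norm at most $1$ and dimension at most $d$. If its mean has spectrum in $[\mu_-,\mu_+]$, then the sum has spectrum in $[\mu_-/2,2\mu_+]$, except with probability at most $2d\exp(-\mu_-/8)$.
- **T3.** Let $M_1,\dots,M_N$ be i.i.d. symmetric $d\times d$ matrices of norm at most $R$, and let $v=N\|\mathbb EM_1^2\|$. Then
$$\mathbb E\sup_{\|h\|=1}\Big|\sum_i(h^TM_ih)_+-N\,\mathbb E(h^TM_1h)_+\Big|=O\big(\sqrt{v\log d}+R\log d\big).$$
Indeed, symmetrization and contraction [18] bound the left side by $4\,\mathbb E\|\sum_i\pm M_i\|$ with independent signs, and the matrix Bernstein inequality [17] applies.

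The scalar Chernoff bound and $\mathbb E\|U^TU-(d/r)I\|_F^2\le d$ show that it is likely that
$$\Delta\le2k\nu,\qquad\frac d{2r}I\preceq U^TU\preceq\frac{2d}rI.\tag{7}$$
We work on this event.

### A. A few entries of a normal vector

In this subsection $r\ge5$. Let $u_1,\dots,u_k$ be independent uniform unit vectors in $\mathbb R^r$. Let $a$ be a unit vector with $\sum_ja(j)u_j=0$; its overall sign will not matter.

Draw independent radii $\chi_j$, each distributed as the length of a standard Gaussian vector in $\mathbb R^r$. Put
$$\tilde a=\tau a,\qquad\tau^{-2}=r\sum_ja(j)^2/\chi_j^2.$$
Thus $\tau^2$ is a weighted harmonic mean of the numbers $\chi_j^2/r$, and is at most their weighted arithmetic mean. Since $\mathbb E\chi_j^{-2}=1/(r-2)$, Jensen's inequality gives, for every fixed $a$,
$$1-2/r\le\mathbb E_\chi\tau^2\le1,\qquad\mathbb E_\chi\tau^4\le2.\tag{8}$$
In particular, $\mathbb E_\chi\tau^4$ and $\mathbb E_\chi\tau^8$ are bounded below by a positive constant.

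Write $c_{jl}=u_j^Tu_l$. We need the following exponent patterns $m=(m_1,\dots,m_p)$, with $2q=\sum_lm_l$.

| $m$ | $n$ | monomials |
|---|---|---|
| $(2)$, $(4)$, $(2,2)$ | 1 | $1$ |
| $(3,1)$ | 1 | none |
| $(2,1,1)$ | 2 | $c_{23}$ |
| $(1,1)$ | 3 | $c_{12}$ |
| $(1,1,1,1)$ | 4 | $c_{12}c_{34}$, $c_{12}c_{13}c_{14}$ and their relabelings |

**Lemma 5.** For each $m$ in the table,
$$\mathbb E\Big[\prod_{l\le p}\tilde a(l)^{m_l}\,\Big|\,u_1,\dots,u_p\Big]=r^{-q}(\pi_m+R_m).$$
Here $\pi_m$ is a linear combination of the listed monomials with $O(1)$ coefficients. The remainder $R_m$ is a function of the $c_{jl}$ with $|R_m|=O(r^2)$ and $\mathbb ER_m^2=O(r^{-n})$. Moreover, $\mathbb E[a(1)^8\mid u_1]=O(r^{-4})$.

*Proof.* The vectors $\chi_ju_j$ are the rows of a standard Gaussian $k\times r$ matrix. Condition on its first $p$ rows, and rotate so that they read $[T,0]$ with $T$ square. Write the other rows as $[Y_1,Y_2]$.

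The matrix $Y_2$ has one more row than it has columns, so there is a unit vector $v$, depending only on $Y_2$, with $Y_2^Tv=0$. Then $(x,v)$ is a left null vector of the whole matrix, where $x=-T^{-T}Y_1^Tv\sim\mathcal N(0,(TT^T)^{-1})$. Put $y_l=\chi_lx_l$ and $\Gamma=(c_{jl})_{j,l\le p}$. Up to a common sign,
$$\tilde a(l)=\frac{y_l}{\sqrt{r\,\big(1+\sum_{j\le p}y_j^2/\chi_j^2\big)}}\quad(l\le p),\qquad y\sim\mathcal N(0,\Gamma^{-1}),$$
with $y$ independent of $\chi_1,\dots,\chi_p$. The case $p=1$ and (8) give the eighth moment.

The conditional moment in the lemma therefore equals $r^{-q}\kappa(\Gamma)$, where
$$\kappa(\Gamma)=\sqrt{\det\Gamma}\int_{\mathbb R^p} w(y)\exp(-y^T\Gamma y/2)\,dy,$$
$w$ does not depend on $\Gamma$, and $|w(y)|\le\|y\|^{2q}$. On the box where all off-diagonal $|c_{jl}|\le1/6$, we have $I/2\preceq\Gamma\preceq3I/2$. There, all derivatives of $\kappa$ of order at most $4$ are $O(1)$.

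Let $\pi_m$ be the Taylor polynomial of $\kappa$ of degree $n-1$ at $\Gamma=I$. Replacing $u_l$ by $-u_l$ multiplies $\kappa$ by $(-1)^{m_l}$. So in each monomial of $\pi_m$, the number of occurrences of the index $l$ has the parity of $m_l$. This leaves exactly the listed monomials.

On the box, $R_m=O(\max_{j\ne l}|c_{jl}|^n)$, and $\mathbb Ec_{jl}^{2n}=O(r^{-n})$. Everywhere, $|R_m|=O(r^2)$ by (8). The complement of the box has probability exponentially small in $r$, so $\mathbb ER_m^2=O(r^{-n})$. ∎

Now let $u_1,\dots,u_d$ be the rows of $U$. For a uniform $k$-subset $\omega$, define $a,\tilde a\in\mathbb R^d$ as above, using fresh radii and padding with zeros. Let $\mathbb E_\omega$ average over $\omega$ and the radii, with $U$ fixed.

**Corollary 1.** It is likely that the following hold for all listed $m$ and all distinct $j_1,\dots,j_p$, with $\pi_m$ and $R_m$ evaluated at those rows.

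(a) $\mathbb E_\omega[\prod_l\tilde a(j_l)^{m_l}\mid j_1,\dots,j_p\in\omega]$ is within $k^{-10}$ of $r^{-q}(\pi_m+R_m)$.

(b) For each fixed $j_1$, the average of $R_m^2$ over $j_2,\dots,j_p$ is $O(r^{-n})$.

(c) $\mathbb E_\omega[a(j_1)^8\mid j_1\in\omega]=O(r^{-4})$.

*Proof.* Condition on the rows whose indices are fixed. Each quantity is then an average of the kind in T1, over subsets of size at most $k$, of a function bounded by $O(r^4)$. Its mean is given by Lemma 5; for (b) we also use rotation invariance. Apply T1 with $x=k^{-10}$ and take a union bound over $O(d^4)$ events. ∎

When $r\ge5$ we work on this event as well.

### B. The three properties

**Lemma 6.** P1 is likely, with an absolute constant $K$.

*Proof.* By T2 applied on $\mathbb U^\perp$, it suffices to show that the spectrum of $d\,\mathbb E_\omega aa^T$ on $\mathbb U^\perp$ lies between two positive absolute constants.

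First let $r$ be large. By symmetry, (8) and Corollary 1(a), the diagonal entries of $d\,\mathbb E_\omega\tilde a\tilde a^T$ are $1+O(1/r)$. Its off-diagonal entries are
$$\frac k{d-1}\big(\beta c_{jl}+R_{(1,1)}+O(k^{-9})\big),\qquad\beta=O(1).$$
By Corollary 1(b), the remainders contribute a matrix of Frobenius norm $O(r^{-1/2})$. Thus, in operator norm,
$$d\,\mathbb E_\omega\tilde a\tilde a^T=I+\frac{\beta k}{d-1}UU^T+O(r^{-1/2}).$$
The middle term vanishes on $\mathbb U^\perp$. With (8), this proves the claim for all $r$ above an absolute constant $r_0$.

For $r\le r_0$, we have $d\,\mathbb E_\omega aa^T\preceq kI$. Let $U_\omega$ denote the rows of $U$ in $\omega$. Then
$$(a^Th)^2=\frac{\det[U_\omega,h_\omega]^2}{\det(U_\omega^TU_\omega)},\qquad\det(U_\omega^TU_\omega)\le(k/r)^r\le3.$$
By the Cauchy–Binet formula, the numerators sum over $\omega$ to $\det(U^TU)\|P^\perp h\|^2$. Using (7) and $\binom dk\le d^k$, we get $d\,\mathbb E_\omega aa^T\succeq\frac13(2r)^{-r}P^\perp$. ∎

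**Lemma 7.** Let $r\ge5$. For every $h$ with $\|h\|^2\le d$ and $\|h\|_\infty\le\sqrt k$, we have $\mathbb E_\omega(a^Th)^4=O(1)$.

*Proof.* By (8), it suffices to treat $\tilde a$. Expand the fourth power and group equal indices. By Corollary 1(a), it is enough to show, for each $m$ with $q=2$, that
$$r^{p-2}\operatorname{av}\Big[(\pi_m+R_m)\prod_lh(j_l)^{m_l}\Big]=O(1),$$
where $\operatorname{av}$ averages over distinct indices. We have $\operatorname{av}|h(j)|^b\le k^{(b-2)/2}$ for $b\ge2$. This settles $m=(4)$.

For the remainders, fix $j_1$ and apply Cauchy–Schwarz and Corollary 1(b) in the other indices. Up to constants, the contributions are $r^{-1/2}\sqrt k$ for $(2,2)$ and $(3,1)$, $r\cdot r^{-1}$ for $(2,1,1)$, and $r^2\cdot r^{-2}$ for $(1,1,1,1)$.

In the polynomial terms we may allow repeated indices, at a cost of $O(k^4/d)$. Put $\mu=U^Th/d$, so that $\|\mu\|^2\le2/r$ by (7). The monomials contribute as follows.

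- The constant for $(2,2)$ contributes at most $1$.
- The monomial $c_{23}$ contributes at most $r\|\mu\|^2\le2$.
- The monomial $c_{12}c_{34}$ contributes $r^2\|\mu\|^4\le4$.
- The monomial $c_{12}c_{13}c_{14}$ contributes $r^2|\operatorname{av}h(j)(u_j^T\mu)^3|\le r^2\|\mu\|^2\cdot\sqrt{2/r}\,\|\mu\|\le4$, again by (7). ∎

**Lemma 8.** For each $\gamma>0$, P2 is likely if $\eta$ is small enough in terms of $\gamma$ alone.

*Proof.* If $r<5$, then $\sum_iz_ia_ia_i^T\preceq tI\preceq10\eta\nu I$. So let $r\ge5$. Fix a constant $\ell\ge1$, let $I_\omega$ be the coordinate projector onto $\omega$, and put
$$M_\omega=aa^T-2\ell\,(I_\omega/k+I/d).$$

Let $\|h\|^2=d$. Write $h=h'+h''$, where $h'$ keeps the entries of magnitude above $\sqrt k$. There are at most $d/k$ of these. Let $n_\omega$ count those in $\omega$, so that $(a^Th')^2\le n_\omega\sum_ja(j)^2h'(j)^2$. The inequality $(x-y)_+\le x^2/y$ gives
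$$(h^TM_\omega h)_+\le\frac{2k}\ell\sum_{j\in\omega}h'(j)^2\,n_\omega^2\,a(j)^4+\frac2\ell(a^Th'')^4.$$

Given $j\in\omega$ with $h'(j)\ne0$, the variable $n_\omega-1$ is hypergeometric with mean at most $1$. Its fourth moment is thus $O(1)$. By Cauchy–Schwarz and Corollary 1(c), $\mathbb E_\omega[n_\omega^2a(j)^4\mid j\in\omega]=O(k^{-2})$. Together with Lemma 7, this gives $\mathbb E_\omega(h^TM_\omega h)_+=O(1/\ell)$. For unit vectors $h$ the bound becomes $O(1/(\ell d))$.

Next, $\|M_\omega\|=O(\ell)$ and $M_\omega^2\preceq2aa^T+8\ell^2(I_\omega/k+I/d)$. By the proof of Lemma 6, $N\|\mathbb E_\omega M_\omega^2\|=O(\ell^2\nu)$. Since $\nu\ge C\log d$, T3 and Markov's inequality make it likely that
$$\sup_{\|h\|=1}\sum_i(h^TM_{\omega_i}h)_+=O(\nu/\ell).$$
On that event, every $z\in\mathcal Z$ and unit $h$ satisfy
$$\sum_iz_i(a_i^Th)^2\le O(\nu/\ell)+2\ell\Big(\frac tk+\frac{2\eta N}d\Big)=\big(O(1/\ell)+8\ell\eta\big)\nu.$$
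Choose $\ell$ large and then $\eta$ small. ∎

**Lemma 9.** For each $\gamma>0$, P3 is likely with $\Theta\le C_\gamma r^2$, if $\eta$ is small enough in terms of $\gamma$ alone.

*Proof.* Fix a constant $\ell\ge1$, and put $\Theta'=\ell k^2$ and $\Theta=4(\Theta'+1)$. For a subspace $\mathbb Y\subset\mathbb R^r$ of codimension $m\ge1$, let
$$\varphi_\omega(\mathbb Y)=r\,\lambda_{\max}\big(U_\omega(P_{\mathbb Y}^\perp-\Theta'P_{\mathbb Y})U_\omega^T\big)\in[0,rk].$$
For $\mathbb S=U\mathbb Y$, (7) gives $P\preceq\frac{2r}dUU^T$ and $P_{\mathbb S}\succeq\frac r{2d}UP_{\mathbb Y}U^T$. Hence $\phi_i(\mathbb S)\le2\varphi_{\omega_i}(\mathbb Y)/d$.

*A fixed subspace.* Fix $\omega$ and $\mathbb Y$, and regard $U$ as random. Write $\sqrt r\,U_\omega=\operatorname{diag}(\sqrt r/\chi_j)\,\Xi$ with $\Xi$ standard Gaussian. In an orthonormal basis adapted to $\mathbb Y^\perp\oplus\mathbb Y$, write $\Xi=[\Xi_1,\Xi_2]$.

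Let $\Pi$ project onto $\ker\Xi_2^T$, which has dimension $m+1$. From $\Xi_1=\Pi\Xi_1+\Xi_2\Xi_2^\dagger\Xi_1$ we obtain
$$\Xi_1\Xi_1^T\preceq2\|\Pi\Xi_1\|^2I+2\|\Xi_2^\dagger\Xi_1\|^2\,\Xi_2\Xi_2^T.$$
Here $\|\Pi\Xi_1\|$ is distributed as the norm of an $(m+1)\times m$ Gaussian matrix, so $\mathbb E\|\Pi\Xi_1\|^4=O(m^2)$. The formula for the mean of an inverse Wishart matrix gives
$$\mathbb E\|\Xi_2^\dagger\Xi_1\|_F^2=m\,\mathbb E\operatorname{tr}(\Xi_2^T\Xi_2)^{-1}=r-m.$$

Outside an event of probability exponentially small in $r$, we have $\min_j\chi_j^2\ge r/2$ and $\|\Xi\|^2\le9k$. In that case $\varphi_\omega\le18k$. If also $2\|\Xi_2^\dagger\Xi_1\|^2\le\Theta'$, which fails with probability at most $2r/\Theta'$, then $\varphi_\omega\le4\|\Pi\Xi_1\|^2$. Using $(x-y)_+\le x^2/y$ for the first and last terms below,
$$\mathbb E(\varphi_\omega-\ell m)_+\le\frac{16\,\mathbb E\|\Pi\Xi_1\|^4}{\ell m}+18k\cdot\frac{2r}{\Theta'}+\frac{(rk)^2}{\ell m}\,O(r^{-4})=O(m/\ell).$$

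*All subspaces.* The function $\varphi_\omega$ is Lipschitz in $P_{\mathbb Y}$, with constant $rk(1+\Theta')$. For each $m$, a net of $(\ell k)^{O(r^2)}$ subspaces therefore approximates it to within $1/\ell$. At each point of the net, apply T1 with $x=1/\ell$ twice: first to the average over all $\omega$, and then to the $N$ sampled sets. Since $N\ge d\ge k^C$, a union bound makes it likely that
$$\frac1N\sum_i\big(\varphi_{\omega_i}(\mathbb Y)-\ell m\big)_+=O(m/\ell)\qquad\text{for all }\mathbb Y.$$
It follows that $\sum_iz_i\phi_i(\mathbb S)\le(4\eta\ell+O(1/\ell))\,\nu m$ for all $z\in\mathcal Z$. Choose $\ell$ large and then $\eta$ small. ∎

*Proof of Theorem 2.* We first allow a general $D$. Replacing $\mathbb U$ by $D\mathbb U$ replaces $a_i$ by $D^{-1}a_i/\|D^{-1}a_i\|$, where $1/2\le\|D^{-1}a_i\|\le1$. Also,
$$\operatorname{dist}(D^{-1}h,\mathbb U)\ge\tfrac12\operatorname{dist}(h,D\mathbb U),\qquad\tfrac14DP_{\mathbb S}D\preceq P_{D\mathbb S}\preceq DP_{\mathbb S}D.$$
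Hence P1–P3 for $D=I$ imply P1–P3 for every admissible $D$, with $K$, $\gamma$ and $\Theta$ multiplied by $4$.

Now choose the constants in order. Let $K$ be four times the constant of Lemma 6, and take $\gamma$ from Lemma 4. Take $\eta\le1/2$ from Lemmas 8 and 9, applied with $\gamma/4$. Finally take $C$ large. With probability at least $0.99$, (7) holds and P1–P3 hold for all $D$, with $\Theta=O(r^2)$. This event does not involve the data $V_i$.

On this event, $\Delta\le2k\nu$ implies A3, together with $\rho\Delta\le2k\rho\nu$ and $\mathcal E^2\le2rk\rho^2\nu$. Take $\zeta=c\,\xi^2/r^2$. If $c$ is small enough and $\rho\le c/r^2$, Lemma 4 applies and gives $d_G(\mathbb U,\hat{\mathbb U})\le O(r\rho)+\xi$.

There are $O(r\log(1/\zeta))$ rounds. Each needs an eigendecomposition and a linear minimization over the convex set $\mathcal Z'$. This set has an efficient separation oracle, and it contains the cube
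$$\Big(1-\frac1{2d}\Big)\mathbf 1_{\mathcal O}+\frac1{2d}\,[0,t/N]^N.$$
The ellipsoid method therefore finds the starting point and performs each minimization in polynomial time, in the usual real-arithmetic model. ∎

## V. Sharpness

A single family of examples shows the limits of any bound of the form (3).

**Proposition 1.** Let $d\ge r+2$, and let $t\ge0$ be an integer.

(i) If $t\ge1$, there are data with $\sigma(B)^2$ arbitrarily close to $2t$ from below that satisfy A1–A3 with $\epsilon=0$ for two different subspaces.

(ii) For each $\lambda>0$, there are data with $N$ arbitrarily large and $\sigma(B)^2-2t$ arbitrarily close to $\lambda$ that have the following property. Every estimate is at distance at least
$$\frac{\epsilon\sqrt N}{4\delta\sqrt{\sigma(B)^2-2t}}>0$$
from some subspace for which the data satisfy A1–A3.

*Proof.* Let $e_j$ be the standard basis vectors and let $F=\{4,\dots,r+2\}$. For $0<s<1$ and $0\le\beta\le1$, let $\mathbb U_\pm$ be spanned by the $e_f$ with $f\in F$ and by
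$$(1\pm s)e_1+(1\mp s)e_2+\beta e_3.$$
Each $\omega_i$ consists of $F$ and a pair of other coordinates. The columns of $V_i$ are the $e_f$ and a vector $v$ on that pair. We take:

- $M$ copies each of $\{1,3\}$ and $\{2,3\}$, with $v=(1,\beta)$;
- $t$ copies of $\{1,2\}$ with $v=(1+s,1-s)$, and $t$ with $v=(1-s,1+s)$;
- $J$ copies of $\{1,j\}$ for each $j>r+2$, with $v=(1,0)$.

For either sign, A1–A3 hold with $\delta=1$, $\epsilon=\beta s/(1-s)$ and $t$ outliers.

For (i), take $\beta=0$ and $M=J=2t$. The two eigenvalues of $BB^T$ on $\operatorname{span}(e_1,e_2)$ are $2ts^2/(1+s^2)$ and $2t/(1+s^2)$. There are also $r-1$ zero eigenvalues, and all the others are at least $2t$. So $\sigma(B)^2=2t/(1+s^2)$, while $\mathbb U_+\ne\mathbb U_-$.

For (ii), take $J=\lceil2t+\lambda\rceil$, any $M\ge(d-r)J$, and $\beta^2/(1+\beta^2)=\lambda/M$. Then $2M\le N\le3M$. As $s\to0$, the eigenvalues of $BB^T$ on $\operatorname{span}(e_1,e_2,e_3)$ tend to
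$$0,\qquad2t+\lambda,\qquad M(2+\beta^2)/(1+\beta^2).$$
The other eigenvalues are $r-1$ zeros and copies of $J$. Hence $\sigma(B)^2\to2t+\lambda$. Meanwhile,
$$\frac{d_G(\mathbb U_+,\mathbb U_-)}{2\epsilon}\to\frac1\beta\sqrt{\frac2{2+\beta^2}}\ge\sqrt{\frac M{3\lambda}}\ge\frac13\sqrt{\frac N\lambda}.$$
Take $s$ small and apply the triangle inequality. ∎

## VI. Conclusions

The perturbation bound of [1] extends to arbitrary patterns with gross errors whenever $\sigma(B)^2>2t$, and the extension is worst-case optimal up to a constant. For the random instances of Theorem 2, the tolerable fraction of outliers rises from order $1/r$ to an absolute constant, and the error bound no longer depends on the ambient dimension.

Theorem 2 requires $d$ to exceed a fixed power of $r+1$, comparable row norms, and $\epsilon/\delta\le c/r^2$. We have not optimized its constants, and we do not claim that the factor $r$ in its error bound is optimal. We leave open the largest fraction of outliers that can be tolerated in polynomial time.
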